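# A Dvoretzky–Kiefer–Wolfowitz inequality for stochastic variance with application to goodness-of-fit testing over a fixed time span

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the marginal distribution of a one-factor volatility model can be tested over a fixed time span, with critical values that do not depend on the model. The main result is a Dvoretzky–Kiefer–Wolfowitz inequality for Markov processes with local times. Suppose the path has made $N$ round trips between every two levels in a set. Then its empirical and invariant distributions, conditioned on that set, differ by more than $\epsilon$ in total variation with probability at most $22\exp(-4(N-1)\epsilon^2)$. No mixing rate, moment condition or reversibility is required, and no estimator improves on the constant 4. For diffusions, we also find a statistic that is exactly distribution-free. If variance has no negative jumps, its round trips can be counted from noisy prices. This yields confidence bands and goodness-of-fit tests under infill asymptotics alone. Such guarantees are impossible once a hidden second factor is allowed.

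## 1 Introduction

A stochastic volatility model implies a marginal distribution for spot variance. It is gamma in the square-root model and log-normal in the exponential Ornstein–Uhlenbeck model, while the inverse Gaussian is a common choice in the model of Barndorff-Nielsen and Shephard (2001). Comparing this distribution with data is a natural specification test.

Li, Todorov, and Tauchen (2013) show how to recover the empirical distribution function (EDF) of spot variance from high-frequency prices. Christensen, Thyrsgaard, and Veliyev (2019, CTV hereafter) construct a noise-robust version, the realized EDF (REDF), and base goodness-of-fit tests on it. Christensen, Liu, Liu, and Potiron (2026) extend the approach to copulas. The tests of CTV require the time span $T$ to diverge, but no faster than the fourth root of the sampling frequency. Their limit law depends on the dynamics of volatility, so critical values are simulated from a fully specified model.

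The difficulty is persistence. A long record of a persistent process may say little about its marginal law, and the amount it says is unknown. Pritsker (1998) shows that this causes severe over-rejection in the density test of Aït-Sahalia (1996). Independent observations pose no such problem. There, Kolmogorov's statistic is distribution-free, and the EDF of $n$ draws deviates by more than $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$ (Dvoretzky, Kiefer, and Wolfowitz, 1956; Massart, 1990).

The available extensions to Markov processes are of three kinds.

- Limit theorems and asymptotically distribution-free tests for diffusions fix the model and let $T\to\infty$ (van der Vaart and van Zanten, 2005; Kutoyants, 2010; Kleptsyna and Kutoyants, 2014).
- Finite-sample inequalities take a bound on the speed of mixing as an input (Kontorovich and Weiss, 2014; Paulin, 2015). Jerison (2026) confines this input to a lower-order term, but still needs it.
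- Fully empirical intervals exist for finite chains (Hsu et al., 2019; Wolfer and Kontorovich, 2019). They depend on the number of states, and so do not extend to a continuum.

In this article, we prove counterparts of both classical results that need no such input. The role of the sample size is played by the number of round trips that the path has made across the levels of interest. The resulting inequality has absolute constants, holds in total variation, and allows jumps and any initial value. We give a sequential version and a version for each fixed $T$. We then derive an exact pivot for diffusions and matching lower bounds. Finally, we transfer the results to noisy prices. Every model class tested by CTV is covered.

The proof starts from two classical facts. The local time collected at one level before reaching another is exponential or geometric, and its normalized mean is the commute time between the levels (see Aldous and Fill, 2002, Chapter 2, for chains). The unknown commute time therefore cancels from the ratio of the two local times. We pass from two levels to all Borel sets by averaging a convex function over pairs, in the spirit of Garsia, Rodemich, and Rumsey (1970). The exact pivot rests on the Ray–Knight theorem.

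The scope is narrower than that of CTV in two respects. Variance must be Markov, and inference concerns the distribution within the range of levels that the path has crossed. We show that neither restriction can simply be dropped.

Section 2 describes the setting. Section 3 contains the finite-span theory, and Section 4 the feasible tests. Section 5 concludes. All proofs are in the Appendix.

## 2 The setting

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, the efficient log-price is
$$X_t=X_0+\int_0^t\beta_s\,ds+\int_0^t\sigma_s\,dW_s+J_t,$$
$$J_t=\int_0^t\!\!\int\delta 1_{\{|\delta|\le1\}}\,d(\mu-\nu)+\int_0^t\!\!\int\delta 1_{\{|\delta|>1\}}\,d\mu .$$
Here $W$ is a Brownian motion and $\mu$ is a Poisson measure with compensator $\nu=ds\otimes\lambda(dz)$. We observe $Z_{i\Delta_n}=X_{i\Delta_n}+\omega_{i\Delta_n}\varepsilon_i$ for $0\le i\le n=\lfloor T/\Delta_n\rfloor$.

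**Assumption 1.** *The drift $\beta$ is predictable and locally bounded, and $\sigma$ and $\omega$ are adapted and càdlàg. The function $\delta$ is predictable, with $|\delta(s,z)|\le\Gamma(z)$ and $\int(1\wedge\Gamma)^r d\lambda<\infty$ for some $r\in[0,2]$. The $\varepsilon_i$ are i.i.d. and independent of $\mathcal F$, with mean zero, variance one and moments of all orders.*

Spot variance is $V=\sigma^2$, and its EDF is
$$F_t(A)=\frac1t\int_0^t1_A(V_s)\,ds .$$
We use the same symbol for a distribution and its distribution function.

**Assumption 2.** *$V$ is a time-homogeneous càdlàg strong Markov process with an invariant probability $F$. There is a jointly measurable family of finite variables $\ell_t^x$ such that, almost surely under every initial law,*
$$\int_0^t1_A(V_s)\,ds=\int_A\ell_t^x\,F(dx)\quad\text{for all $t$ and Borel $A$}.\tag{2.1}$$
*For $F$-almost every $x$, the level $x$ is hit almost surely from every starting point, and $\ell^x$ is a local time at $x$. That is, $\ell^x$ is either a continuous additive functional that grows only when $V=x$, or a constant multiple of the number of visits to $x$.*

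The initial law is arbitrary, and so is the leverage effect.

Every ergodic (that is, regular and positive recurrent) scalar diffusion satisfies Assumption 2 (Rogers and Williams, 2000, Sections V.47–V.54). This includes the square-root model, with or without Feller's condition. For ergodic jump-diffusions with upward jumps, positive diffusion coefficient $\varsigma$ and positive invariant density $f$, we take the semimartingale local time divided by $\varsigma^2f$. For $dV_t=-\kappa V_t\,dt+dL_t$ with $L$ a driftless subordinator, we take the number of visits to $x$ divided by $\kappa xf(x)$ (Bertoin and Yor, 2014). In these models an interior level is hit because the path must descend through it. Positive recurrent irreducible chains on a countable set also qualify.

### 2.1 Round trips

For $x\ne y$, let $\tau_0$ be the first time that $V\in\{x,y\}$. Let $\tau_{j+1}$ be the first time after $\tau_j$ that $V$ is at the other of the two levels. The number of round trips by time $t$ is
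$$N_t(x,y)=\max\{N:\tau_{2N}\le t\},$$
with $N_t(x,y)=0$ for $t<\tau_0$. For sets, we put
$$N_t(A,B)=\inf\{N_t(x,y):x\in A,\ y\in B,\ x\ne y\},\qquad N_t(I)=N_t(I,I).$$

Let $D_t(a,b)$ be the number of downcrossings from $[b,\infty)$ to $(-\infty,a]$ by time $t$. If $V$ has no negative jumps, each downcrossing visits every intermediate level, so that
$$N_t(x,y)\ge D_t(a,b)-1\quad\text{for }a\le x<y\le b.\tag{2.2}$$

### 2.2 The realized EDF

We use the spot estimator of CTV, which builds on Jacod et al. (2009). Let $k_n\asymp\Delta_n^{-1/2}$ and $h_n\asymp\Delta_n^{-3/4}$ be integers, and let $v_n\asymp\Delta_n^{\varpi}$ with $\varpi\in(1/8,1/4)$. Put $g_j=\min(j/k_n,1-j/k_n)$, $\Delta_i^nZ=Z_{i\Delta_n}-Z_{(i-1)\Delta_n}$, and
$$\bar Z_i=\sum_{j=1}^{k_n-1}g_j\Delta^n_{i+j}Z,\qquad \hat\omega_i^2=-\frac1{h_n-1}\sum_{m=1}^{h_n-1}\Delta^n_{i+m}Z\,\Delta^n_{i+m+1}Z .$$
For $0\le i\le n-h_n-k_n$, define
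$$\hat V_{i\Delta_n}=\frac{h_n^{-1}\sum_{m=0}^{h_n-1}\bar Z_{i+m}^21_{\{|\bar Z_{i+m}|\le v_n\}}-\hat\omega_i^2\sum_{j=1}^{k_n}(g_j-g_{j-1})^2}{\Delta_n\sum_{j=1}^{k_n}g_j^2}.$$
We extend $\hat V$ to $[0,T]$ as a step function. Its EDF is the REDF, $F_{n,T}$.

When $V$ jumps, $\hat V$ is not uniformly close to $V$. It is, however, uniformly close to a moving average of $V$, and this is enough to count crossings.

**Lemma 2.1.** *Suppose Assumption 1 holds and $T$ is fixed. There are probability densities $w_n$ on $[0,(h_n+k_n)\Delta_n]$ such that, as $\Delta_n\to0$,*
$$\eta_n=\max_i\Big|\hat V_{i\Delta_n}-\int V_{i\Delta_n+u}\,w_n(u)\,du\Big|\xrightarrow{\mathbb P}0 .$$
*If $r<2$, then $\eta_n=O_p(\Delta_n^\iota)$ for some $\iota>0$.*

## 3 Finite-span properties of the EDF

In this section, $V$ is treated as observed. We return to prices in Section 4.

### 3.1 General one-factor setting

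Let $I$ be a Borel set with $F(I)>0$ on which $F$ is not concentrated at one point. Write $G^I=G(\cdot\cap I)/G(I)$ for a distribution $G$ conditioned on $I$. We measure the error of the EDF by
$$d_t(I)=\sup_{A\text{ Borel}}\big|F_t^I(A)-F^I(A)\big|\qquad\text{and}\qquad R_t(A,B)=\frac{F_t(A)/F(A)}{F_t(B)/F(B)} .$$
These are well defined once the corresponding round-trip count is positive. A product with a zero count is read as zero.

**Theorem 3.1.** *Suppose Assumption 2 holds.*

**(i)** *For every integer $N\ge2$ and every $\epsilon>0$,*
$$\mathbb P\big(d_t(I)>\epsilon\text{ for some $t$ with }N_t(I)\ge N\big)\le22\,e^{-4(N-1)\epsilon^2}.$$

**(ii)** *For every $T>0$ and $z\ge1$,*
$$\mathbb P\Big(N_T(I)\log\big(1+4d_T(I)^2\big)>z\Big)\le150\,z^2e^{-z}.$$

**(iii)** *For every $T>0$,*
$$\mathbb E\Big[\sup_{A,B}F(A)F(B)\cosh\big(\tfrac12\log R_T(A,B)\big)^{N_T(A,B)}\Big]\le48,$$
*where the supremum is over all disjoint Borel sets of positive $F$-measure with $N_T(A,B)\ge2$, and is zero if there are none.*

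Up to one lost round trip, the exponent in (i) is that of the classical inequality with $n=2N$. Each round trip is thus worth two independent observations, however slowly the process moves. The norm is also stronger, since the EDF of an independent sample never approaches a continuous law in total variation.

Part (ii) replaces the prescribed $N$ by the count observed at a fixed date. It needs no prior guess of that count and incurs no iterated logarithm.

Part (iii) removes the need to choose $I$. With probability at least $1-\alpha$, all pairs in the supremum satisfy
$$N_T(A,B)\,\log\cosh\big(\tfrac12\log R_T(A,B)\big)\le\log\frac{48}{\alpha F(A)F(B)}.$$
The sets may therefore be selected after looking at the data. Nearby levels, which are crossed more often, are compared more precisely.

### 3.2 Diffusion setting

Let $V$ be an ergodic diffusion, let $[a,b]$ lie in the interior of its state space, and let $I=(a,b)$. The times $\tau_j$ now refer to the pair $(a,b)$. Write $\operatorname{osc}$ for maximum minus minimum, and define
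$$H_T=\operatorname*{osc}_{x\in[a,b]}\log\ell_T^x,\qquad H^{(N)}=\operatorname*{osc}_{x\in[a,b]}\log\big(\ell^x_{\tau_{2N}}-\ell^x_{\tau_0}\big).$$
If $F_T$ and $F$ have densities $f_T$ and $f$, then $H_T$ is the oscillation of $\log(f_T/f)$. The statistic $H^{(N)}$ is the same quantity computed from the first $N$ round trips.

**Theorem 3.2.**

**(i)** *For every ergodic diffusion and every $N\ge1$, $H^{(N)}$ has the law of $\operatorname{osc}_{u\in[0,1]}\log Q_N(u)$, where*
$$Q_N(u)=\sum_{i=1}^{2N}\big(B_i(u)^2+B_i'(1-u)^2\big)$$
*and the $B_i,B_i'$ are independent standard Brownian motions. This law has no atoms.*

**(ii)** *Along any sequence of ergodic diffusions, initial laws, intervals and horizons for which $N_T(a,b)\to\infty$ in probability,*
$$\sqrt{N_T(a,b)/2}\;H_T\xrightarrow{d}\operatorname*{osc}_{u\in[0,1]}B_1(u).$$

Part (i) is the analogue of Kolmogorov's distribution-free property. One table, indexed by $N$, serves all diffusions. The limit in (ii) is the Brownian range, whose upper 5% point is 2.50 (Feller, 1951).

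For a fixed model satisfying an integrability condition, (ii) can be deduced from Theorem 2.1 of van der Vaart and van Zanten (2005). Here the model may change along the sequence, and the only condition concerns an observable count.

### 3.3 Lower bounds

Let $\gamma_N$ and $\gamma_N'$ be independent gamma variables with shape $N$ and scale one.

**Theorem 3.3.** *Suppose $V_0=a$ and $V$ is observed continuously on $[0,\tau_{2N}]$.*

**(i)** *For every estimator $\hat F$ and every $\epsilon\in(0,1/2)$,*
$$\sup\mathbb P\Big(\sup_x|\hat F(x)-F^I(x)|>\epsilon\Big)\ge\mathbb P\Big(\frac{\gamma_N}{\gamma_N+\gamma_N'}>\frac12+\epsilon\Big),$$
*where the outer supremum is over ergodic diffusions.*

**(ii)** *Take any ergodic diffusion and any $z>0$. Adding a drift on $I$ produces two ergodic diffusions with the following property. Every estimator $\hat F$ that is equivalent to $F$ on $I$ satisfies, under at least one of them,*
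$$\mathbb P\Big(\operatorname*{osc}_I\log\frac{d\hat F}{dF}\ge z\Big)\ge\mathbb P\big(\log(\gamma_N/\gamma_N')>z\big).$$

With $\epsilon=z/\sqrt N$, the bound in (i) tends to $1-\Phi(\sqrt8z)$, where $\Phi$ is the normal distribution function. Hence the constant 4 in Theorem 3.1(i) cannot be increased by any estimator, even in the weaker Kolmogorov distance. Part (ii) shows that the rate $N^{-1/2}$ in Theorem 3.2 is optimal around every diffusion.

The next result explains our two restrictions. The argument is of the type introduced by Bahadur and Savage (1956).

**Proposition 3.4.** *Fix $T$ and suppose $V$ is observed on $[0,T]$.*

**(i)** *Let $C$ be a confidence interval that covers $F(x)$ with probability at least $1-\alpha$ for all ergodic diffusions on $(0,\infty)$ with a given starting point. Then, under each of them, $\mathbb P(p\in C)\ge1-\alpha$ for every $p\in(0,F(x))$.*

**(ii)** *Let $Y$ be a positive stationary process. Let $S$ be an independent stationary chain on $\{1,2\}$ that switches at rate $q$. A test that has level $\alpha$ under $V=SY$ for all $q>0$ has power at most $2\alpha$ against $V=Y$.*

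The models $SY$ share one marginal law, which differs from that of $Y$. They are geometrically mixing whenever $Y$ is. A mixing condition with unknown constants, as in CTV, therefore cannot support a test that is both uniformly valid and consistent.

## 4 Goodness-of-fit of the volatility distribution

Let $\hat D(a,b)$ count the downcrossings of $\hat V$ on $[0,T]$, and put $\hat N(a,b)=(\hat D(a,b)-1)_+$. Let $I=(a,b)$ and let $G$ be a candidate distribution. We consider three statistics.

The first is a realized Kolmogorov–Smirnov statistic normalized by the crossing count:
$$rK(G)=\hat N(a,b)\log\Big(1+4\sup_x\big|F^I_{n,T}(x)-G^I(x)\big|^2\Big).$$

For the second, fix a finite family of pairs $(A,B)$ of disjoint bounded open intervals. Let $\hat N(A,B)$ be the count for the smallest interval containing both, and set
$$rE(G)=\max_{(A,B):\,\hat N(A,B)\ge2}G(A)G(B)\cosh\Big(\frac12\log\frac{F_{n,T}(A)/G(A)}{F_{n,T}(B)/G(B)}\Big)^{\hat N(A,B)}.$$

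For the third, let $\hat\tau_0$ be the first time that $\hat V\notin I$. Let $\hat\tau_{j+1}$ be the first time after $\hat\tau_j$ that $\hat V$ lies on the opposite side of $I$. Split $I$ into $\lceil\log(1/\Delta_n)\rceil$ equal cells $C_j$, and set
$$rH^{(N)}(G)=\operatorname*{osc}_j\log\Big(\frac1{G(C_j)}\int_{\hat\tau_0}^{\hat\tau_{2N}}1_{C_j}(\hat V_t)\,dt\Big).$$
Let $c_{N,\alpha}$ be the upper $\alpha$-point of the law in Theorem 3.2(i).

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold, $V$ has no negative jumps, and $F$ is continuous and charges the intervals used above. Let $T$ be fixed and $\Delta_n\to0$.*

**(i)** *For $z\ge1$ and $\alpha\in(0,1)$,*
$$\limsup\mathbb P\big(rK(F)>z\big)\le150z^2e^{-z},\qquad\limsup\mathbb P\big(rE(F)>48/\alpha\big)\le\alpha .$$

**(ii)** *Suppose also that $r<2$, that $V$ is a diffusion as in Section 3.2 with paths that are Hölder continuous of some fixed order, and that $F$ has a continuous positive density near $[a,b]$. Then*
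$$\alpha-\mathbb P(\tau_{2N}>T)\le\lim\mathbb P\big(\hat\tau_{2N}\le T,\ rH^{(N)}(F)>c_{N,\alpha}\big)\le\alpha .$$

The 5% critical value of $rK$ is 13.2 for every model and every $T$. Inverting the test gives the confidence band
$$F^I_{n,T}(x)\pm\tfrac12\big(e^{13.2/\hat N(a,b)}-1\big)^{1/2}.$$
For large $\hat N$, it is about 1.9 times as wide as the classical band for $2\hat N$ independent observations. The constants are conservative, and the band is uninformative when there are few crossings. For diffusions, part (ii) removes this slack.

A parametric family $\{F_\upsilon\}$ is tested by minimizing the statistic over $\upsilon$. Under the null, the minimum is at most the value at the true parameter, so the level is preserved. No root-$T$ estimator is needed and no dynamics are specified. In particular, the generalized inverse Gaussian family proposed by CTV can be tested without deciding whether variance is driven by a Brownian motion or by a subordinator.

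As for power, whenever the band covers $F^I$, the test rejects every family whose Kolmogorov distance from $F^I$ on $I$ exceeds the full width of the band. By Lemma A.1 and (A.4), $\hat N$ grows linearly in $T$ in each fixed model, after letting $\Delta_n\to0$. The test therefore retains the $T^{-1/2}$ detection rate of the long-span theory.

The one-factor hypothesis can itself be checked. Since the initial law is arbitrary, the 95% bands from two subperiods overlap at every $x$ with limiting probability at least 90%. If they do not, every model covered by Theorem 4.1 is rejected, whatever its marginal law.

## 5 Conclusion

For a one-factor volatility process, the path reveals how much it has to say about its own marginal distribution. The relevant sample size is the number of round trips. Measured in these units, the EDF obeys a Dvoretzky–Kiefer–Wolfowitz inequality with the classical exponent, and for diffusions it admits an exact pivot. Goodness-of-fit testing then requires neither a growing time span nor model-specific critical values.

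We have not found the best prefactors in Theorem 3.1. The infill limit in Theorem 4.1 is taken for a fixed model, and its accuracy at realistic sampling frequencies remains to be studied. It is also open how to count round trips from prices when variance jumps in both directions.

## A Appendix

Throughout, $C$ is a constant that may change from line to line. Probabilities and expectations of uncountable suprema may be read as outer ones, since the proofs bound them by measurable variables.

### Proof of Lemma 2.1

We drop the subscript $n$ from $\Delta_n,h_n,k_n,v_n$. By localization, $\beta$, $\sigma$ and $\omega$ may be taken bounded. Let
$$\tilde g_m=\sum_jg_j1_{((m+j-1)\Delta,(m+j)\Delta]},$$
and let $w_n$ be proportional to $\sum_{m=0}^{h-1}\tilde g_m^2$. Both $\Delta\sum g_j^2$ and $\sum(g_j-g_{j-1})^2$ are of exact order $\Delta^{1/2}$.

*Continuous part.* Let $Z'=Z-J$ and
$$\chi_m=\Delta^{-1/2}\Big((\bar Z_m')^2-\int\tilde g_m(u)^2V_u\,du-\sum_{j=0}^{k-1}(g_{j+1}-g_j)^2\omega^2_{(m+j)\Delta}\Big).$$
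Put $\mathcal G_m=\mathcal F_{m\Delta}\vee\sigma(\varepsilon_j:j<m)$. If $\beta=0$, then $\chi_m$ is $\mathcal G_{m+k}$-measurable, centered given $\mathcal G_m$, and bounded in every $L^p$. The drift changes it by $O(\Delta^{1/4})$ in $L^p$.

Split an average of $h$ consecutive $\chi_m$ into residue classes modulo $k$. By Burkholder's inequality, its $L^p$ norm is $O((k/h)^{1/2})=O(\Delta^{1/8})$. Taking $p$ large shows that the maximum over all blocks is $O_p(\Delta^{1/9})$.

*Noise correction.* Let $U_m=\omega_{m\Delta}\varepsilon_m$. Given $\mathcal F$, the variables $-(U_m-U_{m-1})(U_{m+1}-U_m)-\omega^2_{m\Delta}$ are centered, 2-dependent and bounded in every $L^p$. Their block averages are therefore uniformly $O_p(\Delta^{1/3})$.

The terms of $\hat\omega_i^2$ that involve $X$ obey the same bound. This follows from the Cauchy–Schwarz inequality, because $\sum_m(\Delta_m^nX)^2=O_p(1)$ and $\max_m|U_m|$ grows more slowly than any power of $1/\Delta$. The two weighted averages of $\omega^2$, one from the $\chi_m$ and one from $\hat\omega_i^2$, differ by $O(k/h)$. This proves the lemma with $(\bar Z_m')^2$ in place of the truncated squares.

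*Jumps.* With probability tending to one, $\max_m|\bar Z_m'|\le v/2$. For $|x|\le v/2$, separate consideration of $|y|\le v/2$ and $|y|>v/2$ gives
$$\big|(x+y)^21_{\{|x+y|\le v\}}-x^2\big|\le2|x|(|y|\wedge v)+4(|y|\wedge v)^2 .$$
By the Cauchy–Schwarz inequality, it suffices to control the block averages of $\zeta_m=\Delta^{-1/2}(|\bar J_m|\wedge v)^2$.

Jumps with $\Gamma\le v$ contribute at most $k\Delta\int_{\Gamma\le v}\Gamma^2d\lambda$ to the conditional second moment of $\bar J_m$. A jump with $\Gamma>v$ occurs in the window with probability at most $k\Delta\lambda(\Gamma>v)$, and the compensator of such jumps is at most $Ck\Delta/v$. Hence
$$\mathbb E[\zeta_m\mid\mathcal F_{m\Delta}]\le e_n:=C\int(\Gamma\wedge v)^2d\lambda+C\Delta^{1/2-2\varpi}\to0 .$$
The convergence has a polynomial rate if $r<2$.

We also have $0\le\zeta_m\le K:=v^2\Delta^{-1/2}$, so $\mathbb E[e^{\zeta_m/K}\mid\mathcal F_{m\Delta}]\le e^{2e_n/K}$. A residue class within a block has $l\asymp\Delta^{-1/4}$ terms. By successive conditioning, its average exceeds $2e_n+x$ with probability at most $e^{-lx/K}$. For $x=\Delta^{\varpi-1/8}$, the exponent $lx/K\asymp\Delta^{1/8-\varpi}$ diverges polynomially. A union bound over classes and blocks completes the proof. ∎

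### Three auxiliary lemmas

Define
$$\phi(R)=\frac{(1+R)^2}{4R}=\cosh^2\big(\tfrac12\log R\big)\ \text{ for }R\ge1,\qquad\phi(R)=1\ \text{ for }0\le R\le1.$$
This function is convex and nondecreasing. Put
$$Y_N(x,y)=\sup\big\{\phi(\ell_t^x/\ell_t^y):N_t(x,y)\ge N\big\}.$$

**Lemma A.1.** *For $F\otimes F$-almost every pair $x\ne y$, the following holds. Almost surely, $\ell_t^x$ and $\ell_t^y$ are positive whenever $N_t(x,y)\ge1$, and $N_t(x,y)/t$ tends to a constant in $(0,\infty)$. Conditionally on the path up to $\tau_0$,*
$$\mathbb P\big(Y_N(x,y)>u\big)\le2u^{-N}\quad\text{for }u>1,\ N\ge1.\tag{A.1}$$

**Proof.** Call the local time collected at $V_{\tau_j}$ during $[\tau_j,\tau_{j+1})$ a sojourn. By the strong Markov property, given the path before $\tau_0$ and the value $V_{\tau_0}$, the sojourns $\xi_1,\xi_2,\dots$ at $x$ and $\xi_1',\xi_2',\dots$ at $y$ form two independent i.i.d. sequences. They are finite because both levels are hit. If $N_t(x,y)=j$, then
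$$\sum_{i\le j}\xi_i\le\ell_t^x\le\sum_{i\le j+1}\xi_i,\qquad\sum_{i\le j}\xi'_i\le\ell_t^y\le\sum_{i\le j+1}\xi'_i.\tag{A.2}$$

If $\ell^x$ is continuous, then $V=x$ at the time when $\ell^x$ first exceeds a given value. Thus $\xi_1$ is memoryless, and is either exponential or identically zero. If $\ell^x$ counts visits, then $\xi_1=cM$ with $M$ geometric on $\{1,2,\dots\}$. In both cases the mean is finite.

We next identify that mean. With initial law $F$, (2.1) gives $\mathbb E[\ell_1^x-\ell_0^x]=1$ for almost every $x$. By the ergodic theorem, $\ell^x_t/t$ then has a limit with mean one. By (A.2) and the strong law, this limit equals $\mathbb E\xi_1/m$, where $m=\mathbb E[\tau_2-\tau_0]\in(0,\infty]$. The same holds at $y$. Therefore
$$\mathbb E\xi_1=\mathbb E\xi_1'=m<\infty .$$
These quantities do not depend on the initial law, and the first two assertions follow.

We now have $\mathbb Ee^{s\xi_1/m}\le1/(1-s)$ for all $s<1$, and likewise for $\xi_1'$. In the exponential case this is an equality. In the geometric case, a sum of $M$ independent exponentials with mean $c$ is exponential and has conditional mean $cM$, so Jensen's inequality applies.

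Choose $R>1$ with $\phi(R)=u$, and let $s=(1-1/R)/2$. Then
$$\mathbb Ee^{s(\xi_1-R\xi_1')/m}\le\frac1{(1-s)(1+sR)}=\frac1u .$$
Hence
$$\mathcal M_j=u^j\exp\Big(\frac sm\Big(\sum_{i\le j+1}\xi_i-R\sum_{i\le j}\xi_i'\Big)\Big),\qquad j\ge0,$$
is a positive supermartingale with $\mathbb E\mathcal M_0\le1/(1-s)\le2$. By (A.2), $Y_N>u$ implies that $\mathcal M_j\ge u^N$ for some $j\ge N$. The maximal inequality for positive supermartingales gives (A.1). ∎

At a fixed date, the number of round trips is random and depends on the sojourns. The next lemma uses the fact that the logarithm of a renewal count is concentrated, whatever the law of the durations.

**Lemma A.2.** *Let $\Lambda(x,y)=N_T(x,y)\log\phi(\ell_T^x/\ell_T^y)$. For almost every pair $x\ne y$ and all $w\ge5$,*
$$\mathbb E\big(e^{\Lambda(x,y)/2}-e^{w/2}\big)_+\le8\big((w+2)^2+4\big)e^{-w/2}.$$

**Proof.** Write $N=N_T(x,y)$ and condition on the path up to $\tau_0$. We may assume that $T'=T-\tau_0>0$, since otherwise $\Lambda=0$. The round-trip durations are i.i.d., so
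$$\mathbb E e^{-(\tau_{2j}-\tau_0)/T'}=e^{-j\rho}$$
for some $\rho\in(0,\infty)$ that depends on $T'$. For real $k>0$, Markov's inequality gives
$$\mathbb P(N\ge k)\le e^{1-k\rho},\qquad\mathbb P(1\le N<k)\le1_{\{k>1\}}\frac{1-e^{-\lceil k\rceil\rho}}{1-e^{-1}}\le3.2\,k\rho .$$

Fix $z\ge5$. Let $k_i=\rho^{-1}e^{-z+i/z}$ and $M=\lceil z^2+z\log z\rceil$, so that $k_M\ge z/\rho$. Then
$$\mathbb P(1\le N<k_0)+\mathbb P(N\ge k_M)\le6e^{-z}.$$
If $k_i\le N<k_{i+1}$ and $\Lambda>z$, then $\log Y_{\lceil k_i\rceil}>z/k_{i+1}$. By (A.1), this has probability at most $2\exp(-ze^{-1/z})\le2e^{1-z}$. Summing over $0\le i<M$,
$$\mathbb P(\Lambda>z)\le(2eM+6)e^{-z}\le8z^2e^{-z}.$$
The bound does not involve $\rho$, so it holds unconditionally. The expectation in the lemma equals $\frac12\int_w^\infty e^{z/2}\,\mathbb P(\Lambda>z)\,dz$. This is at most $4\int_w^\infty z^2e^{-z/2}dz$, which is the stated bound. ∎

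The last lemma is pathwise. It carries the two-level bounds over to all sets without a union bound. For $0<\epsilon<1$, put
$$u(\epsilon)=\Big(\frac{1+\epsilon^2}{1-\epsilon^2}\Big)^2=1+\frac{4\epsilon^2}{(1-\epsilon^2)^2}\ge e^{4\epsilon^2}.$$

**Lemma A.3.** *Let $\Psi:[1,\infty)\to[0,\infty)$ be convex and nondecreasing. Suppose $\ell_t>0$ almost everywhere on the sets involved.*

**(a)** *For disjoint $A$ and $B$ of positive measure,*
$$F(A)F(B)\,\Psi\big(\phi(R_t(A,B))\big)\le\int_A\!\int_B\Psi\big(\phi(\ell_t^x/\ell_t^y)\big)F(dy)F(dx).$$

**(b)** *If $\Psi(1)=0$, $d_t(I)\ge\epsilon>0$ and $1<u\le u(\epsilon)$, then*
$$\epsilon^2\frac{\Psi(u)}{u-1}\le\iint_{x\ne y}\Psi\big(\phi(\ell_t^x/\ell_t^y)\big)F^I(dy)F^I(dx).$$

**Proof.** (a) By (2.1), $R_t(A,B)$ is the $F$-average of $\ell_t$ over $A$ divided by its $F$-average over $B$. Since $1/v$ is convex, this is at most the average of $\ell_t^x/\ell_t^y$ over $A\times B$. Now apply Jensen's inequality to the convex nondecreasing function $\Psi\circ\phi$.

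(b) Choose $A\subset I$ attaining $d=d_t(I)$, with $p=F^I(A)$ and $q=F_t^I(A)=p+d$. Let $B=I\setminus A$. The measures $F_t^I$ and $F^I$ are equivalent, so $0<p<q<1$. With $R=R_t(A,B)=q(1-p)/(p(1-q))$,
$$\phi(R)-1=\frac{d^2}{4p(1-p)q(1-q)}.$$
Since $4q(1-q)\le1$, we get $p(1-p)(\phi(R)-1)\ge\epsilon^2$. Since $p(1-q)\le(1-d)^2/4$ and $q(1-p)\le(1+d)^2/4$, we get $\phi(R)\ge u(d)\ge u$. The function $\Psi(v)/(v-1)$ is nondecreasing, so
$$p(1-p)\Psi(\phi(R))\ge\epsilon^2\Psi(u)/(u-1).$$
Combine this with (a), divided by $F(I)^2$. ∎

### Proof of Theorem 3.1

By Lemma A.1 and Fubini's theorem, the positivity required in Lemma A.3 holds almost surely, at all times at which the relevant count is at least one.

**(i)** The claim is trivial unless $\epsilon<1$ and $4(N-1)\epsilon^2\ge2$. In that case,
$$(1+\epsilon^2)^2\ge N/(N-1).\tag{A.3}$$
Let $u=u(\epsilon)$ and $c=u(N-1)/N$, so that $c\ge1$. Apply Lemma A.3(b) with $\Psi(v)=(v-c)_+$. On the event in question,
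$$\iint_{x\ne y}(Y_N(x,y)-c)_+\,F^I(dy)F^I(dx)\ge\frac{\epsilon^2u}{N(u-1)}=\frac{(1+\epsilon^2)^2}{4N}.$$
By (A.1), the left side has mean at most $2c^{1-N}/(N-1)$. Markov's inequality and (A.3) bound the probability by
$$\frac8{(1+\epsilon^2)^2}\Big(\frac N{N-1}\Big)^Nu^{1-N}\le8e\,u^{1-N}\le22e^{-4(N-1)\epsilon^2}.$$

**(ii)** The bound exceeds one for $1\le z\le7$, so let $z>7$. On the event in question, $N=N_T(I)\ge2$ and $d=d_T(I)>0$. As Lemma A.3 is pathwise, we may apply part (b) with the random choices
$$\Psi(v)=(v^{N/2}-e^{z/2-1})_+,\qquad\epsilon=d,\qquad u=1+4d^2.$$
Using $N\le N_T(x,y)$ for $x,y\in I$, we obtain
$$\iint_{x\ne y}\big(e^{\Lambda(x,y)/2}-e^{z/2-1}\big)_+F^I(dy)F^I(dx)\ge\tfrac14(1-e^{-1})e^{z/2}.$$
Lemma A.2 with $w=z-2$ and Markov's inequality bound the probability by
$$\frac{32e}{1-e^{-1}}(z^2+4)e^{-z}\le150z^2e^{-z}.$$

**(iii)** By symmetry, we may order $A$ and $B$ so that $R_T(A,B)\ge1$. Apply Lemma A.3(a) with $\Psi(v)=v^{N_T(A,B)/2}$. Every term in the supremum is then at most
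$$\iint_{x\ne y}e^{\Lambda(x,y)/2}F(dy)F(dx).$$
By Lemma A.2 with $w=6$, this has mean at most $e^3+544e^{-3}<48$. ∎

### Proof of Theorem 3.2

We use two classical results.

First, let $s$ be the scale function, normalized by $s(a)=0$ and $s(b)=1$. Then $s(V)$ is a Brownian motion $B$, time-changed by the inverse of $\int L^u\,m(du)$. Here $L$ is the local time of $B$, and the speed measure $m$ is a multiple of the image of $F$ under $s$. Moreover, $\ell^x$ is the time-changed $L^{s(x)}$, up to a constant factor that does not depend on $x$ (Rogers and Williams, 2000, Sections V.47, V.49 and V.54).

Second, for Brownian motion started at 1 and stopped on hitting 0, $(L^u)_{0\le u\le1}$ is distributed as the sum of the squares of two independent standard Brownian motions. This is the Ray–Knight theorem (Revuz and Yor, 1999, Theorem XI.2.2).

**(i)** The interval $[\tau_0,\tau_{2N}]$ consists of $N$ downward and $N$ upward passages, and these are independent. By the Ray–Knight theorem and its mirror image, the Brownian local time that they collect on $[0,1]$ is distributed as $Q_N$, jointly in $N$. The constant factor and the reparametrization by $s$ leave the oscillation of the logarithm unchanged.

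It remains to exclude atoms. The oscillation is almost surely positive. If it equals $h>0$, there are disjoint closed intervals $K_1,K_2$ with rational endpoints such that $\max_{K_1}Q_N=e^h\min_{K_2}Q_N$.

Suppose $K_1$ lies to the right of $K_2$. Condition on everything except the increment of $B_1$ across the gap between them. The minimum is then fixed, while the maximum is a strictly convex function of this Gaussian increment. Equality therefore has probability zero. If $K_1$ lies to the left, use $B_1'$ instead.

**(ii)** Let $Q_j$ now denote the Brownian local time collected on $[0,1]$ in the first $j$ round trips. It is a sum of $j$ i.i.d. elements of $C[0,1]$ with constant mean 2, whose law is the same in every model. In particular, $Q_j/(2j)\to1$ uniformly, almost surely.

Direct calculation gives
$$\operatorname{var}\big(Q_1(u)-Q_1(v)\big)=8|u-v|,\qquad\mathbb E|Q_1(u)-Q_1(v)|^4\le C|u-v|^2.$$
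By the central limit theorem and Kolmogorov's tightness criterion, $(Q_j-2j)/\sqrt{8j}$ converges in $C[0,1]$ to a Gaussian process $\zeta$ such that $\zeta-\zeta(0)$ is a standard Brownian motion.

We must replace $j$ by $N=N_T(a,b)$. After $\tau_0$, the excursions of $B$ below 0, its excursions above 1, and the path with both deleted are independent, by Itô's excursion theory. The sequence $(Q_j)$ depends only on the last of these.

Let $S^-(l)$ be the calendar time that $V$ spends in the lower excursions up to Brownian local time $l$ at 0. Define $S^+(l)$ likewise at 1. Put
$$l_0=\inf\big\{l\ge0:S^-(l)+S^+(l)+l\,m([0,1])>T-\tau_0\big\},$$
which is independent of $(Q_j)$. The first $j$ round trips take calendar time $S^-(Q_j(0))+S^+(Q_j(1))+\int_{[0,1]}Q_j\,dm$. On $\{N\ge1\}$ we have $\tau_{2N}\le T<\tau_{2N+2}$, so monotonicity gives
$$\min_uQ_N(u)\le l_0\le\max_uQ_{N+1}(u).$$

Since $N\to\infty$ in probability, it follows that $N/j_0\to1$ in probability, where $j_0=\lceil l_0/2\rceil$ is independent of $(Q_j)$. By Ottaviani's maximal inequality, $Q_j-2j$ varies by $O_p(\sqrt{\eta j_0})$ in the supremum norm over $|j-j_0|\le\eta j_0$. Letting $\eta\downarrow0$, we find that $(Q_N-2N)/\sqrt{8N}$ converges in law to $\zeta$, and that $Q_{N+1}-Q_N=o_p(\sqrt N)$.

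The local time collected between $\tau_0$ and $T$ lies between $Q_N$ and $Q_{N+1}$. The local time collected on $[0,1]$ before $\tau_0$ is $O_p(1)$, uniformly in the starting point. Expanding the logarithm shows that $\sqrt{N/2}\,H_T$ converges in law to $\operatorname{osc}\zeta$. ∎

### Proof of Theorem 3.3

We keep the representation of the preceding proof. For $c>0$, let $\psi_c$ equal 1 on $(-\infty,0]$, equal $c$ on $[1,\infty)$, and be linear in between. Under $\mathbb P_c$, give $B$ the bounded drift $\psi_c'/\psi_c$ and keep the time change. The resulting diffusion is ergodic, with invariant law
$$F_c(dx)\propto\psi_c(s(x))^2F(dx).$$

Let $L^0$ and $L^1$ be the Brownian local times at the end of round trip $N$. The path starts and ends at 0, and the stopping time is finite under every $\mathbb P_c$. The formulas of Girsanov and Tanaka therefore give
$$\frac{d\mathbb P_c}{d\mathbb P_1}=\exp\Big(-(c-1)\frac{L^0}2+\Big(1-\frac1c\Big)\frac{L^1}2\Big).$$
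Under $\mathbb P_1$, $(L^0,L^1)$ is distributed as $(Q_N(0),Q_N(1))$, that is, as $(2\gamma_N,2\gamma_N')$. Under $\mathbb P_c$, it is thus distributed as $(2\gamma_N/c,2c\gamma_N')$.

For $c>1$, the likelihood ratio of $\mathbb P_c$ to $\mathbb P_{1/c}$ exceeds one exactly when $L^1>L^0$. By the Neyman–Pearson lemma, every test between these two laws errs under one of them with probability at least $\mathbb P(\gamma_N>c^2\gamma_N')$.

For (ii), take $c=e^{z/2}$. Then $\operatorname{osc}_I\log(dF_c/dF_{1/c})=4\log c=2z$. An estimator cannot be at distance less than $z$ from both laws, so it defines a test between them.

For (i), fix a continuous $F$ of full support, and let $x_0$ be the median of $F^I$. Choose scale functions that rise from nearly 0 to nearly 1 within shrinking neighbourhoods of $x_0$. Then
$$F_c^I(x_0)\to\frac1{1+c^2},\qquad F^I_{1/c}(x_0)\to\frac{c^2}{1+c^2}.$$
If $c^2/(1+c^2)>1/2+\epsilon$, the two values eventually differ by more than $2\epsilon$, and the testing bound applies. Finally, let $c^2/(1+c^2)$ decrease to $1/2+\epsilon$. ∎

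### Proof of Proposition 3.4

(i) Take $K$ above both $x$ and the starting point. Keep the scale function and add mass to the speed measure on $[K,K+1]$ until the invariant distribution function at $x$ equals $p$. The law of the path before it reaches $K$ is unchanged. Hence
$$\mathbb P(p\in C)\ge1-\alpha-\mathbb P\Big(\sup_{t\le T}V_t\ge K\Big).$$
Let $K\to\infty$.

(ii) With probability $e^{-qT}/2$, the chain $S$ equals 1 throughout $[0,T]$. The power against $Y$ is therefore at most $2\alpha e^{qT}$. Let $q\downarrow0$. ∎

### Proof of Theorem 4.1

**(i)** Fix $\eta\in(0,(b-a)/4)$. As $V$ is càdlàg, there are $0=t_0<\dots<t_m=T$ such that $V$ oscillates by at most $\eta$ on each $[t_j,t_{j+1})$. Consider the step function that equals $V_{t_j}$ on this interval.

For large $n$, the averaging window in Lemma 2.1 meets at most two steps. The moving average of the step function then attains each value $V_{t_j}$ and passes monotonically to the next. It thus makes the same downcrossings as the sequence $(V_{t_j})_{j<m}$. It also differs from $\hat V$ by at most $\eta+\eta_n$. Hence, with probability tending to one,
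$$D_{T-}(a-3\eta,b+3\eta)\le\hat D(a,b)\le D_T(a+2\eta,b-2\eta).\tag{A.4}$$

As $\eta\downarrow0$, the integer on the right decreases and is eventually equal to some $D^*$. By (2.2), $N_T(x,y)\ge D^*-1$ for all distinct $x,y\in(a,b)$. Therefore
$$\mathbb P\big(\hat N(a,b)\le N_T(I)\big)\to1 .$$
In the same way, $\mathbb P(\hat N(A,B)\le N_T(A,B))\to1$ for each pair in the family.

The moving averages in Lemma 2.1 converge to $V_t$ at every continuity point $t$. Also, $F_T$ is continuous by (2.1). Hence $\sup_x|F_{n,T}(x)-F_T(x)|\to0$ in probability, as in Theorem 3.1 of CTV.

The relevant intervals have positive $F_T$-measure whenever their count is positive. Thus $rK(F)$ and $rE(F)$ are bounded, up to $o_p(1)$, by the variables in Theorem 3.1(ii) and (iii). The claims follow from that theorem, Markov's inequality, and the continuity of the bounds in the threshold.

**(ii)** Lemma 2.1 and Hölder continuity give $\bar\eta_n=\sup_{t\le T}|\hat V_t-V_t|=O_p(\Delta_n^\iota)$ for some $\iota>0$.

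The indicators of $\hat V_t\in C_j$ and $V_t\in C_j$ differ only when $V_t$ is within $\bar\eta_n$ of an endpoint of $C_j$. Since $\ell_T^xf(x)$ is bounded near $[a,b]$, this happens for a total time $O_p(\bar\eta_n)$, uniformly in $j$. On the other hand, $F(C_j)$ is of order $1/\log(1/\Delta_n)$. Joint continuity of $\ell$ now yields
$$\sup_{t\le T}\ \max_j\ \sup_{x\in C_j}\Big|\frac1{F(C_j)}\int_0^t1_{C_j}(\hat V_s)\,ds-\ell_t^x\Big|\xrightarrow{\mathbb P}0 .$$

A regular diffusion passes to both sides of an interior level immediately after hitting it, and its passage times have no atoms. Therefore the events $\{\hat\tau_{2N}\le T\}$ and $\{\tau_{2N}\le T\}$ agree with probability tending to one. On the latter event, $\hat\tau_{2N}\to\tau_{2N}$, and $\hat\tau_0$ tends to the first time that $V\notin I$. No local time is collected on $[a,b]$ between that time and $\tau_0$. Hence $rH^{(N)}(F)\to H^{(N)}$ in probability on this event.

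As the law of $H^{(N)}$ has no atoms, the rejection probability tends to $\mathbb P(\tau_{2N}\le T,\ H^{(N)}>c_{N,\alpha})$. By Theorem 3.2(i), $\mathbb P(H^{(N)}>c_{N,\alpha})=\alpha$, and both bounds follow. ∎
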